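# A Square-Root Barrier for Persistence-Based Clustering from Distances Alone

Claude

*Autonomous unpublished manuscript*

The algorithm ToMATo of Chazal, Guibas, Oudot and Skraba counts the prominent peaks of a Lipschitz density on a Riemannian manifold, given the distances between sample points and approximate density values. We determine the cost of giving up the density values. Fix the dimension $m\ge2$, the Lipschitz constant and the prominence gap, and consider closed manifolds of convexity radius at least $\varrho$ that obey fixed, sufficiently permissive volume bounds. If the distances carry a small fixed positive relative error, then $\Theta(\varrho^{-m/2})$ samples are necessary and sufficient as $\varrho\to0$. If they are exact, our lower bound loses only a factor $\sqrt{\log(1/\varrho)}$. With density values, a number of samples independent of $\varrho$ is enough.

The lower bound holds for every algorithm. It comes from random spheres on which a density with several prominent peaks produces almost the same distance matrix as a uniform density. The same construction yields convex domains, incomplete but of infinite convexity radius, over which no sample size works uniformly. The upper bound is attained by ToMATo with a new density estimator, and it uses no curvature bound.

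Additional Key Words and Phrases: Clustering, Mode Seeking, Topological Persistence, Sample Complexity, Convexity Radius

## 1. INTRODUCTION

Mode-seeking methods define clusters through the peaks of the density $f$ from which the data are drawn. ToMATo [Chazal et al. 2013] uses persistence to decide which peaks are significant. It returns their number on a Riemannian manifold of positive convexity radius, provided that the persistence diagram of $f$ has a gap and the sample is dense enough. It needs no coordinates, but it does need the values of $f$ at the data points, up to a small uniform error.

In applications these values are usually computed from the distances. Section 11 of that paper justifies this step in Euclidean space. For other manifolds it points out that the volume of a ball depends on its center, and suggests kernels of the geodesic distance. This leaves open whether the guarantee survives when the distance matrix is the only input. The difficulty is that a density is a ratio of mass to volume, and a sample directly reveals only the mass. Three lines of work bear on the question.

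*Density and mode estimation* is well understood when the geometry is fixed and the sample grows, both on known spaces [Pelletier 2005; Henneuse 2024] and on unknown submanifolds of positive reach [Berenfeld and Hoffmann 2021]. The last paper contains the negative result closest to ours: without a lower bound on the reach, no estimator based on Euclidean coordinates is uniformly consistent. That statement gives no sample size in terms of the reach, and it does not concern an observer who knows the geodesic distances.

*Manifold reconstruction* from intrinsic distances [Fefferman et al. 2020; Huang et al. 2026] works with samples that are dense at the scale where the manifold looks flat. For a manifold of unit volume that looks flat at scale $\varrho$, this means at least $\varrho^{-m}$ points in order of magnitude. The analysis of ToMATo has the same requirement. For homology inference, with $\varrho$ the reach, it is unavoidable [Balakrishnan et al. 2012].

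*Collision statistics* test properties of a distribution on $N$ items with about $\sqrt N$ samples [Goldreich and Ron 2000], and random perturbations give matching lower bounds [Paninski 2008]. Grillet and Souto [2022] count close pairs in the same spirit to estimate the dimension of a submanifold of known reach. We borrow both ideas. The discrete lower bounds do not transfer directly, because an exact geodesic distance depends on all the geometry between its endpoints. Two sample points can thus reveal a great deal without being close.

*Our contribution.* Under fixed volume bounds, we show that counting prominent peaks from distances alone costs $\varrho^{-m/2}$ samples on closed manifolds of convexity radius at least $\varrho$. This is tight up to a constant for slightly inexact distances, and up to $\sqrt{\log(1/\varrho)}$ for exact ones. The sampling requirement of [Chazal et al. 2013] can therefore be reduced to the square root of the covering number, and essentially no further.

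The lower bound uses a manifold assembled from small blocks along binary trees. Some blocks receive a *decoy*, a sibling with no descendants. Decoys change the local volume by any prescribed factor between 1 and 2, and they change no distance between other points. A sample cannot tell a block from its decoy unless it also hits the same pair of siblings again, or one of their descendants.

*Paper layout.* Part I defines the problem (Section 2) and states the results (Section 3). Part II recalls some background (Section 4), proves the lower bounds (Sections 5 and 6), and proves the upper bound (Sections 7 through 9).

# PART I: *MODEL AND RESULTS*

## 2. THE PROBLEM

Fix $m\ge2$, $c>0$ and $d_2>d_1\ge0$. We write $\mathrm d$ for the geodesic distance, $B(x,r)$ for metric balls, and $\omega_m$ for the volume of the Euclidean unit ball. The *convexity radius* is the supremum of the $r$ such that any two points of any ball of radius less than $r$ are joined by a unique shortest path, which stays in the ball.

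Let $\mathrm D_0f$ be the 0-dimensional persistence diagram of the superlevel-sets $F^\alpha=\{f\ge\alpha\}$. The *prominence* of a point of the diagram is its birth value minus its death value. Following [Chazal et al. 2013], the diagram is *$(d_1,d_2)$-separated* if each off-diagonal point either has prominence less than $d_1$, or has prominence at least $d_2$ and birth value greater than $d_2$. Points of the second kind are the *prominent peaks*, and $N(f)$ is their number.

*Definition 2.1.* Let $0<\kappa\le1$. A pair $(\mathbb X,f)$ is *$\kappa$-admissible* if:

- $\mathbb X$ is a connected Riemannian $m$-manifold without boundary, with $\operatorname{vol}\mathbb X\le1/\kappa$ and $\operatorname{vol}B(x,r)\ge\kappa r^m$ for all $x$ and all $r\le1$;
- $f$ is a $c$-Lipschitz probability density on $\mathbb X$ whose diagram is $(d_1,d_2)$-separated.

For $0<\varrho\le1$ and $\Lambda\ge1$, the class $\mathcal M(\varrho,\kappa,\Lambda)$ consists of the $\kappa$-admissible pairs such that $\mathbb X$ is compact, has convexity radius at least $\varrho$, and satisfies $\operatorname{vol}B(x,\varrho)\le\Lambda\varrho^m$ for all $x$.

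The lower bound on volumes excludes thin regions that the sample would simply miss. Such regions make clustering hard even when density values are supplied.

The data are $n$ i.i.d. points $P=\{x_1,\dots,x_n\}$ of density $f$. For $\nu\ge0$, a symmetric matrix $\tilde{\mathrm d}$ is *$\nu$-accurate* if
$$e^{-\nu}\,\mathrm d(x_i,x_j)\le\tilde{\mathrm d}(x_i,x_j)\le e^{\nu}\,\mathrm d(x_i,x_j)\quad\text{for all }i,j.$$
An algorithm, possibly randomized, receives this matrix and the parameters of the class. It *succeeds* on the class if it outputs $N(f)$ with probability at least $2/3$, for every pair in the class and every measurable rule that assigns a $\nu$-accurate matrix to each sample. Let $n^*(\varrho,\nu)$ be the least $n$ for which some algorithm succeeds on $\mathcal M(\varrho,\kappa,\Lambda)$.

## 3. THEORETICAL BOUNDS

RESULT 1 (THEOREMS 6.1 AND 9.2). *Fix $\kappa$ small enough and $\Lambda$ large enough in terms of $m,c,d_1,d_2$. There is $\nu_0>0$ such that, for every fixed $\nu\in(0,\nu_0]$,*
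$$n^*(\varrho,\nu)=\Theta\big(\varrho^{-m/2}\big)\qquad\text{as }\varrho\to0.$$
*For exact distances,*
$$\Omega\Big(\varrho^{-m/2}\big/\sqrt{\log(1/\varrho)}\Big)\le n^*(\varrho,0)\le O\big(\varrho^{-m/2}\big).$$

The hard instances are topological spheres with sectional curvature at most $\varrho^{-2}$ in absolute value, and their diagrams contain no topological noise. Below the lower bound, one cannot even distinguish a uniform density from one with $k$ prominent peaks, for any fixed $k\ge2$.

The entire dependence on $\varrho$ is due to the missing density values. When they are supplied, ToMATo succeeds on all $\kappa$-admissible pairs with a bounded number of samples (Lemma 9.1).

The second result shows that the convexity radius alone does not control the problem. Completeness matters too.

RESULT 2 (THEOREM 6.2 AND COROLLARY 9.3). *Fix $\kappa$ small enough in terms of $m,c,d_1,d_2$, and let the distances be exact. On the $\kappa$-admissible pairs whose manifold is complete and has convexity radius at least $1$, a bounded number of samples suffices, whatever the curvature. Without completeness, no algorithm succeeds with any number of samples, even on the $\kappa$-admissible pairs of infinite convexity radius.*

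The examples are open convex subsets of the product of a hyperbolic plane and a Euclidean space. Their curvature depends on the sample size to be defeated.

# PART II: *THEORETICAL ANALYSIS*

Unless stated otherwise, implied constants depend only on $m,c,d_1,d_2$, together with $k$ in Sections 5 and 6, and with $\kappa$ in Sections 8 and 9.

## 4. BACKGROUND

*Persistence.* ToMATo takes a graph $G$, a function $\tilde f$ on its vertices, and a threshold $\tau$. Let $G^\beta$ be the subgraph spanned by the vertices where $\tilde f\ge\beta$. The modules $H_0(F^\beta)$ and $H_0(G^\beta)$ are *$\zeta$-interleaved above $\zeta$* if, for all $\beta\ge\zeta$, there are maps
$$H_0(F^\beta)\to H_0(G^{\beta-\zeta}),\qquad H_0(G^\beta)\to H_0(F^{\beta-\zeta})$$
that commute with the maps induced by inclusion, and whose compositions, where defined, are induced by inclusion.

THEOREM 4.1 ([CHAZAL ET AL. 2013]). *Suppose that these two modules are tame and $\zeta$-interleaved above $\zeta$, and that $\mathrm D_0f$ is $(d_1,d_2)$-separated. If $d_1+2\zeta<\tau<d_2-3\zeta$, then ToMATo outputs exactly $N(f)$ clusters.*

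This is Lemma 8.3 of that paper followed by the proof of its Theorem 9.2, with $\zeta$ in place of $c\delta$. Tameness holds for admissible pairs, since $f$ is Lipschitz and $\mathbb X$ is a totally bounded length space.

*Geometry.* We use [Gallot et al. 2004] for standard comparison results. Let $\mathbb X$ be closed, with convexity radius at least $\varrho$. Then its injectivity radius is at least $2\varrho$, and it has no focal points at distance less than $\varrho$ [Dibble 2017]. The latter means that a normal Jacobi field vanishing at time $0$ has nondecreasing norm on $[0,\varrho]$.

Let $g^s$ be the geodesic flow on the unit tangent bundle $S\mathbb X$. It preserves the Liouville measure. Let $J(v,t)$ be the volume density in polar coordinates, so that for $r\le\varrho$,
$$\operatorname{vol}B(x,r)=\int_{S_x\mathbb X}\int_0^rJ(v,t)\,dt\,dv.$$
It is symmetric in the endpoints of the geodesic: $J(v,t)=J(-g^tv,t)$ [Besse 1978, Chapter 6].

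## 5. BUILDING MANIFOLDS WITH HIDDEN VOLUME

### 5.1. Blocks and caps

We use two kinds of *pieces*. A *block* has five disjoint *ports* in its boundary: one inlet and four outlets. A *cap* has one port. Each port is identified isometrically with a fixed model $\Sigma$, and pieces are glued along ports in the pattern of a tree. We need two kits of pieces.

*The closed kit.* Here $\Sigma$ is the unit round $(m-1)$-sphere. The block is $S^m$ with five disjoint round balls removed, and the cap is an $m$-ball. Give each a smooth metric in which the ports have disjoint collars isometric to $\Sigma\times[0,\pi]$. An assembly with no free port is a smooth closed manifold homeomorphic to $S^m$.

Each of its unit balls lies in the union of two adjacent pieces, and there are finitely many such unions up to isometry. Its curvature is therefore bounded, and its injectivity radius is bounded below, by constants depending only on the kit. Hence its convexity radius is also bounded below.

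*The convex kit.* The block is the product of a regular right-angled hyperbolic decagon with $[0,1]^{m-2}$. The ports correspond to five alternate sides, and the gluing is the identity on the cube. The cap is empty.

Attaching a decagon to a convex polygon, along a side with right angles at both ends, produces a convex polygon. The remaining ports still have right angles at both ends. By induction, every assembly is a convex subset of $\mathbb H^2\times\mathbb R^{m-2}$. We take its interior as our manifold. Its balls are intersections of ambient balls with a convex set, so its convexity radius is infinite.

Both kits have the following properties.

- **(P1)** Every connected union of pieces, with its own length metric, is isometrically embedded in the assembly.
- **(P2)** Balls of radius $t\le1$ have volume $\Omega(t^m)$.
- **(P3)** There is a Lipschitz map $\chi$ from the block onto $[0,1]$, equal to $1$ on the first outlet and $0$ on the other ports, under which closed intervals have path-connected preimages.

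For the convex kit, (P1) follows from convexity. For the closed kit, a path that leaves the union must return through the same port. If the excursion stays in the collar of the neighboring piece, projecting it to the port does not lengthen it. Otherwise it has length at least $2\pi$, and it can be replaced by an arc of length at most $\pi$ in the port.

Property (P2) holds inside each compact piece. For (P3), take $\chi=(1-t/t_1)_+$, where $t$ is the distance to the first outlet and $t_1>0$ is small. In the convex kit, these preimages remain path-connected when the boundary of the assembly is removed.

Let $v_B>0$ and $v_C\ge0$ be the volumes of the block and the cap, and let $\Delta\ge1$ bound their diameters.

### 5.2. The random assembly

Set $h=4d_2$. The construction depends on integers $M,D\ge1$, a scale $\varepsilon>0$, and a *profile* $\psi:[1,M+1]\to[h,2h]$. We use two profiles. The first is $\psi_0\equiv2h$. The second, $\psi_1$, starts at $2h$ and moves linearly back and forth between $2h$ and $h$ on $2(k-1)$ intervals of equal length. It has $k$ maxima. Define $q_i\in[0,1]$ by
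$$\psi(i)\,(1+q_i)=2h,\qquad i=1,\dots,M.\tag{1}$$

Form a *spine* of blocks $S_1,\dots,S_M$ by gluing the inlet of $S_{i+1}$ to the first outlet of $S_i$. To the second outlet of $S_i$, glue the root block of a tree $T_i$ described next. Cap all other ports of the spine.

The *nodes* of $T_i$ are the words $u$ of length $|u|\le D$ over $\{1,2\}$. Each non-root node has a uniform sign $\sigma_u\in\{+,-\}$ and a bit $\xi_u$ with $\Pr[\xi_u=1]=q_i$. All these variables, over all trees, are independent. Each node $u$ has a *live block* $L_u$, and that of the empty word is the root block. Label the four outlets of a block by the pairs $(a,s)\in\{1,2\}\times\{+,-\}$. For each child $u=u'a$ of a node $u'$:

1. glue $L_u$ to the outlet $(a,\sigma_u)$ of $L_{u'}$;
2. if $\xi_u=1$, glue a *decoy* block to the outlet $(a,-\sigma_u)$ of $L_{u'}$, and cap the four outlets of the decoy;
3. if $\xi_u=0$, cap the outlet $(a,-\sigma_u)$ of $L_{u'}$.

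Finally, cap the outlets of the live blocks at depth $D$, and multiply all lengths by $\varepsilon$. This gives the random manifold $\mathbb X$.

Define $\lambda:\mathbb X\to[1,M+1]$ to be $i+\chi$ on $S_i$, and extend it continuously by constants on the trees and on the caps of the spine. In particular, $\lambda=i$ on $T_i$. The density is
$$f=\frac{\psi\circ\lambda}{Z},\qquad Z=\int_{\mathbb X}\psi\circ\lambda.$$

A non-root node $u$ *owns* its live block, its decoy if there is one, and the caps attached to these blocks. The owned pieces form the *body*. The remaining $O(M)$ pieces form the *frame*.

Before scaling, the volume owned by $u$ is
$$V_u=\begin{cases}(1+\xi_u)v_B+(4\xi_u+2-\xi_{u1}-\xi_{u2})v_C&\text{if }|u|<D,\\(1+\xi_u)(v_B+4v_C)&\text{if }|u|=D.\end{cases}$$
Consequently, for $u$ in $T_i$,
$$\mathbb E V_u=(1+q_i)\cdot\begin{cases}v_B+2v_C&\text{if }|u|<D,\\ v_B+4v_C&\text{if }|u|=D.\end{cases}\tag{2}$$
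Put $W_D=(2^D-2)(v_B+2v_C)+2^D(v_B+4v_C)$. The unscaled volume of the body is an increasing affine function of the bits. It equals $MW_D$ when all bits are $0$, and $2MW_D$ when all are $1$.

*Choice of parameters.* Let $\varepsilon_0>0$ be small, let $L=\max\{1,\,4kh\operatorname{Lip}(\chi)/c\}$, and let $M=\lceil L/\varepsilon_0\rceil$. Take the largest $D$ with $2hMW_D\varepsilon_0^m\le1$, and define $\varepsilon$ by
$$2hMW_D\,\varepsilon^m=1.\tag{3}$$
Since $m\ge2$ and $W_{D+1}\le3W_D$, we have
$$\varepsilon_0\le\varepsilon\le2\varepsilon_0,\qquad M\varepsilon\ge L,\qquad M=\Theta(1/\varepsilon),\qquad 2^D=\Theta(\varepsilon^{1-m}).$$
These parameters are the same for both profiles.

LEMMA 5.1. *There is $\kappa_0>0$ such that, for both kits and all small $\varepsilon_0$, every outcome $(\mathbb X,f)$ is $\kappa_0$-admissible. For $\psi_0$, the density is constant and $N(f)=1$. For $\psi_1$, we have $N(f)=k$.*

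PROOF. By (3), the body has volume between $1/(2h)$ and $1/h$. The frame has volume $O(\varepsilon^{m-1})$. So $\operatorname{vol}\mathbb X=O(1)$ and $1/2\le Z\le3$. The slope of $\psi$ is at most $2kh/M$, whence
$$\operatorname{Lip}(f)\le\frac{4kh\operatorname{Lip}(\chi)}{M\varepsilon}\le c.$$

By (P3), the preimage under $\lambda$ of a closed interval is path-connected. Thus $f$ and $\psi/Z$ have the same 0-dimensional diagram. It consists of the point $(2h/Z,-\infty)$ and, for $\psi_1$, of $k-1$ copies of $(2h/Z,h/Z)$. All these points are prominent because $h/Z>d_2$.

It remains to bound the volumes of balls from below. Call a move to an adjacent piece a *step*. Every piece is within two steps of a live block $L_u$. We claim that for $1\le j\le M$, there are $\Omega(j^m)$ live blocks within $3j$ steps of $L_u$.

- If $j\le D$, go up to the ancestor of $u$ at depth $\min\{|u|,D-j\}$, then down $j$ levels. This reaches $2^j=\Omega(j^m)$ live blocks in at most $2j$ steps.
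- If $j>D$, we reach all live blocks of $j$ consecutive trees in at most $2D+j+1\le3j$ steps. Their number is at least $j2^D=\Omega(jM^{m-1})=\Omega(j^m)$.

Hence every ball of radius $3(j+1)\Delta\varepsilon$ has volume $\Omega(j^m\varepsilon^m)$. For $6\Delta\varepsilon\le r\le1$, take $j=\lfloor r/(3\Delta\varepsilon)\rfloor-1$. This integer lies between $r/(9\Delta\varepsilon)$ and $M$, so balls of radius $r$ have volume $\Omega(r^m)$. For $r<6\Delta\varepsilon$, the same bound follows from (P2). □

## 6. HIDING THE PROMINENT PEAKS OF $f$

THEOREM 6.1. *Let $k\ge2$. There are constants $\kappa_0,\varrho_0,b_0>0$, and a constant $b_\nu>0$ for each $\nu>0$, with the following property. For every $\varrho\le\varrho_0$ there are random pairs $(\mathbb X_0,f_0)$ and $(\mathbb X_1,f_1)$ such that:*

(i) *every outcome is $\kappa_0$-admissible, and its manifold is homeomorphic to $S^m$, with $|\mathrm{sec}|\le\varrho^{-2}$ and convexity radius at least $\varrho$;*

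(ii) *$f_0$ is constant, $N(f_0)=1$, and $N(f_1)=k$;*

(iii) *if $n\le b_0\,\varrho^{-m/2}/\sqrt{\log(1/\varrho)}$, the laws of the two exact distance matrices are within $1/10$ in total variation;*

(iv) *if $n\le b_\nu\,\varrho^{-m/2}$, one can choose $\nu$-accurate matrices whose laws are within $1/10$ in total variation.*

The laws include the randomness of the pair. By Bishop's volume comparison, all outcomes lie in $\mathcal M(\varrho,\kappa,\Lambda)$ when $\kappa\le\kappa_0$ and $\Lambda$ is at least the volume of the unit ball of $\mathbb H^m$. In cases (iii) and (iv), the two average error probabilities of any algorithm add up to at least $9/10$. It therefore errs with probability at least $0.45$ on some outcome. This gives the lower bounds in Result 1.

THEOREM 6.2. *Let $k\ge2$. There is $\kappa_0>0$ such that, for every $n$, there are two random $\kappa_0$-admissible pairs satisfying* (ii) *whose exact $n$-point distance matrices have laws within $1/10$ in total variation. Their manifolds are open convex subsets of a rescaled copy of $\mathbb H^2\times\mathbb R^{m-2}$, and have infinite convexity radius.*

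The rest of this section proves both theorems. For exact distances, we show more: even the position of each sample point in the assembly may be revealed.

The *address* of a piece is the sequence of ports leading to it from $S_1$. Let $U$ be the disjoint union, over all possible addresses, of one scaled block and one scaled cap, equipped with its volume measure. Up to null sets, every outcome $\mathbb X$ is a subset of $U$. The pieces between two given pieces are all blocks, and they are determined by the two addresses. By (P1), the distance between two points of $\mathbb X$ therefore depends only on their positions in $U$. So does the owner of a point.

Let $p$ be the random function on $U$ that equals $\psi\circ\lambda$ on $\mathbb X$ and $0$ elsewhere. The law of the sample on $U^n$, and its unnormalized version, have densities
$$\mathsf P_\psi(x_1,\dots,x_n)=\mathbb E\Big[Z^{-n}\prod_lp(x_l)\Big],\qquad \mathsf Q_\psi(x_1,\dots,x_n)=\mathbb E\Big[\prod_lp(x_l)\Big].$$

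LEMMA 6.3. *If $s_n:=n\varepsilon^{m-1}+n^2\varepsilon^m\le1$, then $\|\mathsf P_\psi-\mathsf Q_\psi\|_1=O(\sqrt{s_n})$.*

PROOF. Integrating over $U^n$ first gives $\|\mathsf P_\psi-\mathsf Q_\psi\|_1\le\mathbb E|Z^n-1|$.

By (1), (2) and (3), the body contributes exactly $1$ to $\mathbb EZ$. Hence $1\le\mathbb EZ\le1+O(\varepsilon^{m-1})$. Moreover, $Z$ is an affine function of $O(\varepsilon^{-m})$ independent bits, with coefficients $O(\varepsilon^m)$. Hoeffding's lemma gives
$$\mathbb EZ^{2n}\le\mathbb Ee^{2n(Z-1)}\le e^{O(s_n)}.$$
Since $\mathbb EZ^n\ge1$ by Jensen's inequality, $\mathbb E(Z^n-1)^2\le\mathbb EZ^{2n}-1=O(s_n)$. □

Call a tuple *unrelated* if all its points lie at positions of the body, and no owner is equal to or an ancestor of another. Let $\mathcal G\subset U^n$ be the set of unrelated tuples. The next lemma is the reason for the decoys.

LEMMA 6.4. *The densities $\mathsf Q_{\psi_0}$ and $\mathsf Q_{\psi_1}$ coincide on $\mathcal G$.*

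PROOF. Let $x$ be a position owned by a node $u$ of $T_i$, and let $s$ be the sign at depth $|u|$ in its address. The event $x\in\mathbb X$ is the intersection of two events $\mathsf A(x)$ and $\mathsf E(x)$. The first says that the signs of the non-root strict ancestors of $u$ agree with the address of $x$. The second involves only the variables of $u$ and of its children. There are two cases.

- The position $x$ lies in a block, or it lies in a cap and $|u|=D$. Then $\mathsf E(x)$ says that $\sigma_u=s$, or that $\sigma_u=-s$ and $\xi_u=1$. Its probability is $(1+q_i)/2$.
- The position $x$ lies in a cap on an outlet $(a,s')$, and $|u|<D$. Then either the cap sits on the live block, which means $\sigma_u=s$, $\sigma_{ua}=-s'$ and $\xi_{ua}=0$, or it sits on the decoy, which means $\sigma_u=-s$ and $\xi_u=1$. The probability is
$$\frac{1-q_i}4+\frac{q_i}2=\frac{1+q_i}4.$$

By (1), the product $\psi(i)\Pr[\mathsf E(x)]$ equals $h$ in the first case and $h/2$ in the second, for either profile.

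For an unrelated tuple, the events $\mathsf E(x_l)$ involve pairwise disjoint sets of nodes. None of these nodes is a strict ancestor of an owner. So these events are independent of each other and of $\bigcap_l\mathsf A(x_l)$. With $T_{i_l}$ the tree of $x_l$, we obtain
$$\mathsf Q_\psi(x_1,\dots,x_n)=\Pr\Big[\bigcap_l\mathsf A(x_l)\Big]\prod_l\psi(i_l)\Pr[\mathsf E(x_l)].$$
The first factor involves only signs. Thus no factor depends on $\psi$. □

LEMMA 6.5. *If $s'_n:=n\varepsilon^{m-1}+n^2D\varepsilon^m\le1$, then $\|\mathsf P_{\psi_0}-\mathsf P_{\psi_1}\|_1=O(\sqrt{s'_n})$.*

PROOF. Fix any outcome. Since $f\le4h$, the frame has mass $O(\varepsilon^{m-1})$, and each node owns mass $O(\varepsilon^m)$. Given one sample point in the body, the probability that another is owned by the same node or by one of its ancestors is $O(D\varepsilon^m)$. A union bound gives $\mathsf P_\psi(\mathcal G^c)=O(s'_n)$. By Lemma 6.4,
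$$\|\mathsf P_{\psi_0}-\mathsf P_{\psi_1}\|_1\le\sum_{\psi\in\{\psi_0,\psi_1\}}\Big(\mathsf P_\psi(\mathcal G^c)+\|\mathsf P_\psi-\mathsf Q_\psi\|_1\Big).\tag{4}$$
Lemma 6.3 bounds the remaining terms. □

The factor $D$ comes from pairs in which one owner is a distant ancestor of the other. Any fixed positive relative error hides what such pairs reveal.

LEMMA 6.6. *Let $\nu>0$ and $s_n\le1$. One can choose $\nu$-accurate matrices whose laws under the two profiles are within $C_\nu\sqrt{s_n}$ in total variation, where $C_\nu$ does not depend on $n$ or $\varepsilon$.*

PROOF. Mark one interior point in the model block. For $x$ in the body, let $\hat x$ be the marked point of the live block of its owner. This block is at most three steps from the piece containing $x$, so $\mathrm d(x,\hat x)\le4\Delta\varepsilon$.

Set $K=8\Delta/(1-e^{-\nu})$. Call a sample *spread* if it lies in the body and $\mathrm d(\hat x_l,\hat x_{l'})\ge K\varepsilon$ for all $l\ne l'$. For such a sample,
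$$|\mathrm d(x_l,x_{l'})-\mathrm d(\hat x_l,\hat x_{l'})|\le8\Delta\varepsilon\le(1-e^{-\nu})\,\mathrm d(\hat x_l,\hat x_{l'}),$$
so the matrix of the $\hat x_l$ is $\nu$-accurate. We report this matrix when the sample is spread, and the exact matrix otherwise.

Let $Y$ record all the signs and the list of owners, with a special symbol for points of the frame. Then $Y$ determines whether the sample is spread, and if so it determines the reported matrix. Reweight the law of $Y$ by $Z^n$. As in Lemma 6.3, this changes it by $O(\sqrt{s_n})$ in $L^1$. The new weight of a spread value $(\sigma,u_1,\dots,u_n)$ is
$$\Pr[\sigma]\cdot\mathbb E\prod_l\psi(i_l)\,\varepsilon^mV_{u_l}.$$
Since $K>2\Delta$, the owners are distinct and none is the parent of another. The $V_{u_l}$ thus depend on disjoint sets of bits. The expectation factorizes, and by (1) and (2) it does not depend on $\psi$.

Finally, crossing a block from one port to another takes length $\Omega(\varepsilon)$. The number of marked points within $K\varepsilon$ of a given one is therefore bounded in terms of $\nu$. So the sample fails to be spread with probability at most $s_n$ times a constant depending on $\nu$. We conclude as in (4). □

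PROOF OF THEOREMS 6.1 AND 6.2. For Theorem 6.1, use the closed kit with $\varepsilon_0$ a sufficiently large constant multiple of $\varrho$. Section 5.1 and Lemma 5.1 give (i) and (ii). We have $\varepsilon=\Theta(\varrho)$ and $D=O(\log(1/\varrho))$. Also $n\varepsilon^{m-1}\le n\varepsilon^{m/2}$, because $m\ge2$. Lemmas 6.5 and 6.6 then give (iii) and (iv) for small enough $b_0$ and $b_\nu$.

For Theorem 6.2, use the convex kit, keep $n$ fixed, and let $\varepsilon_0\to0$ in Lemmas 5.1 and 6.5. □

## 7. COMPARING VOLUMES WITHOUT CURVATURE BOUNDS

We turn to the upper bound. Define
$$\theta_r(x)=\frac{\operatorname{vol}B(x,r)}{\omega_mr^m},\qquad\mathcal E(r)=\int_{\mathbb X}|\theta_r-1|.$$
The convexity radius does not force $\theta_r$ to be close to $1$ pointwise, as a smoothed planar cone of angle $4\pi$ shows. It does so on average. The proof uses the Jacobi field identity and the averaging over the geodesic flow that underlie the volume inequalities of [Berger and Kazdan 1980; Croke 1980].

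LEMMA 7.1. *Let $\mathbb X$ be a closed $m$-manifold of convexity radius at least $\varrho$. For $0<r\le\varrho/4$,*
$$\mathcal E(r)\le8^m\,\frac r\varrho\int_{\mathbb X}\theta_\varrho.$$

PROOF. Fix $v\in S\mathbb X$ and a parallel orthonormal normal frame along its geodesic. Let $A(t)$ be the matrix solution of the Jacobi equation with $A(0)=0$ and $A'(0)=I$. Then $J(v,t)=\det A(t)$. There are no focal points, so $\Gamma=A^{\mathsf T}A$ is nondecreasing on $(0,\varrho]$ as a quadratic form. In particular, $J(v,\cdot)$ is nondecreasing.

The matrix $A^{\mathsf T}A'$ is symmetric. By reduction of order, the solution that vanishes at time $s>0$ with derivative $I$ is $A(t)\big(\int_s^t\Gamma^{-1}\big)A(s)^{\mathsf T}$. Taking determinants,
$$J(g^sv,t-s)=J(v,s)\,J(v,t)\,\det\int_s^t\Gamma^{-1},\qquad0<s<t\le\varrho.\tag{5}$$
The integrand lies between $\Gamma(t)^{-1}$ and $\Gamma(s)^{-1}$. Hence
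$$\frac{J(v,s)}{J(v,t)}\le\frac{J(g^sv,t-s)}{(t-s)^{m-1}}\le\frac{J(v,t)}{J(v,s)}.\tag{6}$$

We next show that
$$J(v,t)\ge(t/2)^{m-1}.\tag{7}$$
Fix $t$, and put $y=J(v,\cdot)^{1/(m-1)}$ and $H(s)=\int_s^ty^{-2}$. Symmetry and monotonicity give
$$J(g^sv,t-s)=J(-g^tv,t-s)\le J(-g^tv,t)=J(v,t).$$
Minkowski's determinant inequality gives $\det\int_s^t\Gamma^{-1}\ge H(s)^{m-1}$. Substituting both bounds in (5) yields $y(s)H(s)\le1$. Therefore $(1/H)'=(yH)^{-2}\ge1$ on $(0,t)$, and $H(t/2)\le2/t$. On the other hand, $H(t/2)\ge(t/2)\,y(t)^{-2}$. This proves (7).

Now let $\ell=\varrho/4$, $0<t\le\ell$ and $s\in[\ell,2\ell]$. By (6) and (7),
$$\Big|\frac{J(g^sv,t)}{t^{m-1}}-1\Big|\le\Big(\frac2\ell\Big)^{m-1}\big(J(v,s+t)-J(v,s)\big).$$
The right side telescopes when integrated in $s$:
$$\int_\ell^{2\ell}\big(J(v,s+t)-J(v,s)\big)\,ds\le t\,J(v,3\ell)\le\frac t\ell\int_0^\varrho J(v,s)\,ds.$$
Integrate over $v\in S\mathbb X$ and use the invariance of the Liouville measure. We get
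$$\int_{S\mathbb X}\Big|\frac{J(v,t)}{t^{m-1}}-1\Big|\,dv\le\frac{2^{m-1}t}{\ell^{m+1}}\int_{\mathbb X}\operatorname{vol}B(x,\varrho)\,dx.$$
Multiply by $t^{m-1}/(\omega_mr^m)$ and integrate over $t\in[0,r]$. The left side becomes an upper bound on $\mathcal E(r)$. The right side becomes $\frac{2^{3m+1}}{m+1}\,\frac r\varrho\int\theta_\varrho$, and $2^{3m+1}/(m+1)\le8^m$. □

The averaging step fails on the domains of Theorem 6.2, because their geodesics run into the boundary.

## 8. ESTIMATING $f$ FROM CLOSE PAIRS

With about $\varrho^{-m/2}$ samples, most points have no neighbor within distance $\varrho$. We therefore pool the close pairs over a ball of constant radius, on which $f$ varies little. For a weight $w:\mathbb X\to[0,1]$, let
$$T(w)=\frac1n\sum_iw(x_i),\qquad S_r(w)=\frac1{n(n-1)\,\omega_mr^m}\sum_{i\ne j}w(x_i)\,\mathbf 1[\mathrm d(x_i,x_j)\le r].$$
Clearly $\mathbb E|T(w)-\int wf|\le n^{-1/2}$. Note also that $f\le f_{\max}:=c+1/\kappa$, since unit balls have volume at least $\kappa$.

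LEMMA 8.1. *For every $\kappa$-admissible pair and all $n\ge2$,*
$$\mathbb E\Big|S_r(w)-\int wf^2\Big|=O\big(\mathcal E(r)+r+n^{-1/2}+n^{-1}r^{-m/2}\big).$$

PROOF. The mass of $B(x,r)$ divided by $\omega_mr^m$ is $\theta_r(x)$ times the mean of $f$ on the ball. It differs from $f(x)$ by at most $f_{\max}|\theta_r(x)-1|+cr$. So the bias of $S_r(w)$ is at most $f_{\max}^2\mathcal E(r)+cr$.

Let $S'$ be obtained from $S_r(w)$ by deleting the terms in which $\theta_r(x_i)>2$ or $\theta_r(x_j)>2$. Then
$$\mathbb E|S_r(w)-S'|\le2f_{\max}^2\int_{\{\theta_r>2\}}\theta_r\le4f_{\max}^2\,\mathcal E(r).$$

The statistic $S'$ is an average over ordered pairs of a nonnegative kernel bounded by $1/(\omega_mr^m)$. Conditionally on either argument, the kernel has mean at most $2f_{\max}$. In the variance, the at most $4n^3$ pairs of terms sharing one index contribute at most $4f_{\max}^2$ each. The at most $2n^2$ pairs sharing both indices contribute at most $2f_{\max}/(\omega_mr^m)$ each. All other pairs are independent. Thus $\operatorname{Var}S'=O(n^{-1}+n^{-2}r^{-m})$. □

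Given a target accuracy $\eta>0$, set $R=\min\{1,\eta/(4c)\}$, $t_0=\kappa c(R/2)^{m+1}$, and $w_z=(1-\mathrm d(z,\cdot)/R)_+$. For $z\in P$, let $\tilde S(z)$ and $\tilde T(z)$ be $S_r(w_z)$ and $T(w_z)$ computed with $\tilde{\mathrm d}$ in place of $\mathrm d$. Our estimator is
$$\tilde f(z)=\frac{\tilde S(z)}{\max\{\tilde T(z),\,t_0\}}.\tag{8}$$

THEOREM 8.2. *For every $\eta>0$ there are $\gamma,\nu_0>0$, depending only on $m,c,\kappa,\eta$, with the following property. Let $(\mathbb X,f)\in\mathcal M(\varrho,\kappa,\Lambda)$, $r=\gamma\varrho/\Lambda$, $n\ge\gamma^{-2}r^{-m/2}$ and $\nu\le\nu_0$. Then $\max_P|\tilde f-f|\le\eta$ with probability at least $0.9$.*

PROOF. Consider first the ideal ratio
$$f^*(z)=\frac{\int w_zf^2}{\max\{\int w_zf,\ t_0\}}.$$
If $f(z)\ge2cR$, then $w_zf\ge cR/2$ on $B(z,R/2)$, so $\int w_zf\ge t_0$. In that case $f^*(z)$ is a weighted mean of $f$ over $B(z,R)$. If $f(z)<2cR$, then $0\le f^*(z)\le f(z)+cR$. In both cases $|f^*(z)-f(z)|\le2cR\le\eta/2$. Since $f^*\le f_{\max}$,
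$$|\tilde f(z)-f^*(z)|\le\frac{|\tilde S(z)-\int w_zf^2|+f_{\max}\,|\tilde T(z)-\int w_zf|}{t_0}.\tag{9}$$

Assume $\gamma\le1/8$ and $\nu\le1/2$, and put $r_\pm=e^{\pm\nu}r\le\varrho/4$. Lemma 7.1 gives $\mathcal E(r_\pm)=O(\gamma)$. So the bound of Lemma 8.1 is $O(\gamma)$ at both radii, and $\mathbb ES_{r_\pm}(1)=O(1)$.

For $0<s\le1$, the volume bounds provide an $s$-net of $\mathbb X$ with $O(s^{-m})$ points. Moving $z$ by at most $s$ changes $w_z$ by at most $s/R$. It therefore changes $S_{r_\pm}(w_z)$ by at most $(s/R)S_{r_\pm}(1)$. Summing the errors over the net gives
$$\mathbb E\sup_{z\in\mathbb X}\Big|S_{r_\pm}(w_z)-\int w_zf^2\Big|=O(\gamma s^{-m}+s/R).$$
The same bound holds for $\mathbb E\sup_z|T(w_z)-\int w_zf|$.

Replacing $\mathrm d$ by $\tilde{\mathrm d}$ changes each weight by at most $e^\nu-1\le2\nu$. Hence, for every $\nu$-accurate matrix, $|\tilde T(z)-T(w_z)|\le2\nu$ and
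$$e^{-m\nu}\big(S_{r_-}(w_z)-2\nu S_{r_-}(1)\big)\le\tilde S(z)\le e^{m\nu}\big(S_{r_+}(w_z)+2\nu S_{r_+}(1)\big).$$
The maximum over $z\in P$ of the numerator in (9) thus has expectation $O(\gamma s^{-m}+s/R+\nu)$. Choose $s$, and then $\gamma$ and $\nu_0$, so that this is at most $\eta t_0/20$. Markov's inequality completes the proof. □

## 9. RECOVERING THE NUMBER OF PROMINENT PEAKS

The last step is to run ToMATo with a Rips parameter that may be much larger than the convexity radius. This does no harm to 0-dimensional homology. Set
$$\eta=\frac{d_2-d_1}{12},\qquad\delta=\min\Big\{1,\frac\eta c\Big\},\qquad\tau=d_1+\frac25(d_2-d_1),$$
and let $G$ join two sample points when $\tilde{\mathrm d}\le\delta$.

LEMMA 9.1. *There is $n_0$, depending only on $m,c,d_1,d_2,\kappa$, such that the following holds with probability at least $0.9$ for every $\kappa$-admissible pair and every $n\ge n_0$. If $\nu\le1/2$ and $\max_P|\tilde f-f|\le\eta$, then ToMATo on $(G,\tilde f,\tau)$ outputs $N(f)$ clusters.*

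PROOF. Let $\zeta=c\delta+\eta\le(d_2-d_1)/6$. A maximal $(\delta/16)$-separated subset of $F^\zeta$ has $O(1)$ points. The balls of radius $\delta/16$ around them each have mass at least $\eta\kappa(\delta/16)^m$. For $n\ge n_0$, all these balls meet $P$ with probability at least $0.9$. Every point of $F^\zeta$ is then within $\delta/8$ of $P$. We assume this and construct an interleaving.

The graph $G$ contains all pairs at true distance at most $\delta/2$, and only pairs at true distance less than $2\delta$. Let $\beta\ge\zeta$.

Send $x\in F^\beta$ to any sample point within distance $\delta/8$. This point is a vertex of $G^{\beta-\zeta}$, and any two choices are equal or adjacent. If a path in $F^\beta$ is subdivided into steps of size at most $\delta/4$, then consecutive images are within $\delta/2$. We obtain a map $H_0(F^\beta)\to H_0(G^{\beta-\zeta})$.

In the other direction, send each vertex of $G^\beta$ to itself. The endpoints of an edge are joined by a path of length at most $2\delta$, along which $f\ge\beta-\eta-c\delta$. We obtain a map $H_0(G^\beta)\to H_0(F^{\beta-\zeta})$.

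Both families commute with inclusions. Starting from a vertex, we may choose the vertex itself as its image. Starting from $x\in F^\beta$, we reach a sample point joined to $x$ inside $F^{\beta-c\delta}$. So both compositions are induced by inclusion. Since $d_1+2\zeta<\tau<d_2-3\zeta$, Theorem 4.1 applies. □

THEOREM 9.2. *There are $C,\nu_0>0$, depending only on $m,c,d_1,d_2,\kappa$, with the following property. Let $(\mathbb X,f)\in\mathcal M(\varrho,\kappa,\Lambda)$, $0\le\nu\le\nu_0$ and*
$$n\ge C\,(\Lambda/\varrho)^{m/2}.$$
*Given only a $\nu$-accurate matrix, ToMATo with the estimator (8) outputs $N(f)$ clusters with probability at least $0.8$.*

PROOF. Apply Theorem 8.2 and Lemma 9.1, with $C=\max\{n_0,\gamma^{-2-m/2}\}$. □

Together with Theorem 6.1, this proves Result 1. The following corollary and Theorem 6.2 prove Result 2.

COROLLARY 9.3. *Let $0<\varrho\le1$ and $\nu\le\nu_0$. On the $\kappa$-admissible pairs whose manifold is complete with convexity radius at least $\varrho$, the algorithm succeeds with $O(\varrho^{-m(m+1)/2})$ samples.*

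PROOF. Such a manifold is complete and totally bounded, hence compact. Its total volume is at most $1/\kappa$, so Theorem 9.2 applies with $\Lambda=\varrho^{-m}/\kappa$. □

## 10. CONCLUSION

On a general manifold, the density values given to ToMATo carry information that the distances supply only at a price. Under the volume bounds of Result 1, they make the sample size independent of the convexity radius. Without them, the exponent of $1/\varrho$ is exactly $m/2$ on closed manifolds, and there is no uniform bound on convex domains.

We have not closed the factor $\sqrt{\log(1/\varrho)}$ for exact distances. In our construction it comes from sample points that land on or next to the route from another sample point to the spine. We also make no claim of optimality for the dependence on $\Lambda$ or on the gap $d_2-d_1$. In particular, for complete manifolds with no upper bound on the volume of $\varrho$-balls beyond admissibility, we only know that the exponent lies between $m/2$ and $m(m+1)/2$.
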